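\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathit{err}}

\begin{document}

\title{PLDP-IDS Revisited: A Short Proof of the Error Bound for
Personalized Private Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mechanisms PLPD$^+$ and PLPA$^+$ of Du et al.\ estimate frequencies on an
infinite stream under personalized $w$-event local differential privacy. Their
main theorem bounds the mean squared error of a release. Its proof shows that
both sides of a noisy publish-or-reuse test are close to their ideal values,
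which requires fourth moments and the variance of a variance estimator. We
prove the theorem, in the same model and with the same constants, without
either deviation estimate. A reused release is close to the current noisy
estimate by the definition of the test, so the triangle inequality suffices.
The argument also gives more. In the absence of bias, the bound is linear in
the variances instead of growing as their square root, and the proof extends
to the Post fusion mode. A direct proof of the privacy guarantee is included.
\end{abstract}

\begin{IEEEkeywords}
local differential privacy, data stream, population division, error analysis.
\end{IEEEkeywords}

\section{Introduction}
A service that monitors traffic or mobility needs a histogram of its users'
values at every time slot. Local differential privacy (LDP) lets it obtain one
from randomized reports, and $w$-event privacy~\cite{kellaris,ren} limits what
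the reports reveal about any $w$ consecutive slots. Du et al.~\cite{du}
recently allowed each user to choose her own window and budget. Their
mechanisms PLPD$^+$ and PLPA$^+$ first query a small sample of each privacy
group. They then either repeat the last release or publish a weighted fusion
of group estimates.

The main analytical result of~\cite{du} is its Theorem~V.3, which bounds the
error of this procedure by the sample variances, the differences between
groups, and the staleness of stored estimates. Much of the proof is spent on a
remainder term, which can outweigh the rest of the bound.

\begin{example}\label{ex:one}
Take one group of $20{,}000$ users and $d=5$ values. Let each report have
budget $1$, and let both samples of the current slot have size $1{,}000$. Each
sample estimate has variance at most $v\approx0.0123$. One remainder term
in~\cite{du} is then about $2.48$, although the squared distance between two
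distributions never exceeds $2$. The argument below bounds the entire error by
$9v\approx0.111$.
\end{example}

\textbf{Existing methods and limitations.}
The only earlier proof that we know is the one in~\cite{du}. It bounds the
expected absolute difference between the private dissimilarity and the true
one. Separately, it bounds the difference between the estimated publication
risk and the true one. Both estimates expand a noisy squared norm and control
the fluctuation of each resulting term.

\textbf{Challenges.} Two features of the test lead to these computations.

\emph{Challenge~1: a noisy decision.} Both sides of the test are quadratic in
the same reports, and both contain estimated variances.

\emph{Challenge~2: data-dependent weights.} The fusion weights solve quadratic
programs built from those same reports.

\textbf{Our approaches.}
For Challenge~1, we never ask whether the decision was correct. We show that
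the variance estimates are nonnegative, so discarding the corrections
subtracted in the threshold only increases it. Reuse then places the old
release in an explicit ball around the current estimate. For Challenge~2, we
bound the distance between two convex combinations by the largest distance
between their ingredients. This removes the weights before any expectation is
taken.

\textbf{Contributions.}
\begin{itemize}
\item We prove \cite[Theorem~V.3]{du} from one elementary lemma, through a
stronger inequality (Theorem~\ref{thm:main}).
\item We extend that inequality to the Post mode, which~\cite{du} evaluates
only by experiment (Theorem~\ref{thm:post}).
\item For completeness, we prove the privacy guarantee
\cite[Theorem~V.2]{du} by the standard composition argument
(Theorem~\ref{thm:privacy}).
\end{itemize}

\section{Related Work}
\subsection{Differential Privacy on Streaming Data}
Kellaris et al.~\cite{kellaris} introduced $w$-event privacy, with mechanisms
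that compare a dissimilarity with a potential publication error. Ren et
al.~\cite{ren} carried this design to the local model and divided users
instead of budgets. Personalized windows are treated in~\cite{central} with a
trusted curator and in~\cite{du} without one. The variance of generalized
randomized response (GRR) is standard; see Wang et al.~\cite{wang}.

We keep several elementary steps of~\cite{du}: the split into publication and
reuse, the bias--variance identities for fresh and stored estimates, the mean
of the variance estimator, and the geometric sum for PLPD$^+$. The convexity
observation also occurs there, for the true group histograms; we apply it to
the noisy estimates. All of these steps are proved below.
Table~\ref{tab:compare} shows what is no longer needed.

\subsection{Estimator Selection and Fusion}
Passing from a comparison of estimators to a risk bound by the triangle
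inequality is a familiar device in Lepski-type selection~\cite{gl}. Similar
reasoning gives the accuracy of the lazy rounds of private multiplicative
weights~\cite{hr}. Our contribution is to show that this device can replace
both deviation estimates of~\cite{du}. Data-dependent convex combinations of
sample means are studied in~\cite{bartz,blanchard}, with the aim of
quantifying the gain from good weights. The bound considered here holds for
arbitrary weights.

\begin{table}[t]
\caption{Comparison of the two proofs.}\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{\cite{du}} & \textbf{This paper}\\ \hline
Deviation of the dissimilarity & needed & not needed\\
Deviation of the risk estimate & needed & not needed\\
Fourth moments & needed & not needed\\
Variance of the variance estimate & needed & not needed\\ \hline
Fusion modes covered & Pre & Pre, Post\\ \hline
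\end{tabular}
\end{table}

\section{Problem Settings}
This section recalls the setting of~\cite{du} and the bound to be proved.
Norms are Euclidean, and the variance of a random vector $X$ means
$\E\|X-\E X\|^2$.

\subsection{Data Streams}
Each of $n$ users holds a fixed stream of values in $[d]$, where $d\ge2$. The
users form $K$ groups. Group $r$ has $n_r$ members, proportion $\pi_r=n_r/n$,
and a public privacy requirement $(w_r,\epsilon_r)$. Its histogram at slot $t$
is the probability vector $f_t^{(r)}$, and the target is
$f_t=\sum_r\pi_rf_t^{(r)}$. When $t$ is fixed, we write $f^{(r)}$ and $f$.

\subsection{Privacy Definitions}
\begin{definition}[$(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP~\cite{du}]
A mechanism satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP if, for each
$r$ and each user of group $r$, changing her stream within $w_r$ consecutive
slots changes the probability of any set of her output sequences, up to any
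time, by a factor of at most $e^{\epsilon_r}$.
\end{definition}

\subsection{PLPD$^+$ and PLPA$^+$}
\noindent\textbf{Initialization.}
Let $N_r=\lfloor n_r/2\rfloor$. The mechanisms fix a sample size
$2\le z_r\le N_r$, a period $\tau_r=\lfloor N_r/z_r\rfloor$, and a per-report
budget $\epsilon_r'=\epsilon_r/\lceil w_r/\tau_r\rceil$. The rule that selects
$z_r$ plays no part in the proofs. A user who reports at slot $t$ is
unavailable until slot $t+\tau_r$. The initial release is a probability vector
or zero.

\noindent\textbf{Frequency Oracle.}
Put $\alpha_r=e^{\epsilon'_r}-1$. Under GRR, a user reports her true value
with probability $(\alpha_r+1)/(\alpha_r+d)$ and each other value with
probability $1/(\alpha_r+d)$. A report $j$ is decoded as
\[
\phi_r(j)=\big((\alpha_r+d)\mathbf e_j-\mathbf 1\big)/\alpha_r ,
\]
where $\mathbf e_j$ is the $j$th unit vector. The estimate $\widehat f$ from
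$z$ users is the average of their decoded reports. Define
\begin{gather*}
\kappa_r=\frac{(d-1)(2\alpha_r+d)}{\alpha_r^2},\qquad
\theta_r(z)=\frac{N_r-z}{z(N_r-1)},\\
v_r(z)=\theta_r(z)+\kappa_r/z .
\end{gather*}
For $z\ge2$, the variance estimate attached to $\widehat f$ is
\begin{equation}\label{eq:vhat}
\widehat V=\frac{\theta_r(z)(1-\|\widehat f\|^2)+\kappa_r/z}{1-\theta_r(z)} .
\end{equation}

\noindent\textbf{Publication Schedule.}
At slot $t$, the groups are split into an active set $\cA$ and a reused set
$\cR$. An active group has a planned publication size $n_{pp,r}$.
\begin{itemize}
\item In PLPD$^+$, all groups are active, and
$n_{pp,r}=\lfloor(N_r-M_r)/2\rfloor$. Here $M_r$ counts the group's
publication reports in the preceding $\tau_r-1$ slots.
\item In PLPA$^+$, suppose that group $r$ last published at slot $l_r$ with
$kz_r$ users (initially $l_r=k=0$). It is reused while $t<l_r+k$. After that
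it is active, with $n_{pp,r}=z_r\min\{t-l_r-k+1,\tau_r\}$.
\end{itemize}
We call the slot \emph{eligible} if $\cA\ne\emptyset$ and
$n_{pp,r}\ge u_{min}$ for all $r\in\cA$, where $u_{min}\ge1$ is a parameter.

\noindent\textbf{Publication Decision.}
In the dissimilarity round, $z_r$ users of each group give an estimate $h_r$
with variance estimate $\widehat V_{dis,r}$. For $r\in\cR$, let $g_r$ and
$\widehat V_{pub,r}$ be the estimates stored at slot $l_r$. For $r\in\cA$, let
$g_r=h_r$. From this information the server computes a probability vector
$\gamma$ of fusion weights. We use nothing else about $\gamma$. Put
\begin{gather*}
h=\sum_r\pi_rh_r,\qquad g=\sum_r\gamma_rg_r,\\
\widehat W=\sum_r\pi_r^2\widehat V_{dis,r},\qquad
Y=\sum_{r\in\cR}\gamma_r^2\widehat V_{pub,r},\\
C=\sum_{r\in\cA}(\gamma_r-\pi_r)^2\widehat V_{dis,r}
 +\sum_{r\in\cR}\pi_r^2\widehat V_{dis,r}.
\end{gather*}
Let $p$ be the previous release. The server publishes exactly when the slot is
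eligible and
\begin{multline}\label{eq:test}
\|p-h\|^2-\widehat W>\sum_{r\in\cA}\gamma_r^2v_r(n_{pp,r})+Y\\
+\max\{0,\|g-h\|^2-C-Y\}.
\end{multline}
This is the test $\mathit{dis}>\widetilde{\err}^{+}$ of~\cite{du} multiplied
by $d$; the plug-in bias vector used there equals $g-h$.

To publish, the server obtains a fresh estimate $y_r$ from $n_{pp,r}$ users of
each active group, and sets $y_r=g_r$ for $r\in\cR$. In Pre mode, the release
$\widehat f_t$ is the Euclidean projection of $\sum_r\gamma_ry_r$ onto the
probability simplex. In Post mode, this last sum uses a new probability vector
$\gamma'$, computed after the $y_r$ are seen. Without a publication,
$\widehat f_t=p$.

\subsection{Problem Definition}
Fix an eligible slot. As in~\cite{du}, its schedule (the sets $\cA$ and $\cR$,
the slots $l_r$, and the planned sizes) is treated as given. Expectations are
conditional on the schedule, and $\err_t=\E\|\widehat f_t-f_t\|^2$. The error
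analysis of~\cite{du} takes place in the following model.

\begin{assumption}[Sampling]\label{as:sample}
Given everything before a round of reports, the groups are sampled
independently. The true histogram of the $z$ users drawn from group $r$ has
mean $f^{(r)}$ and the hypergeometric variance
$\theta_r(z)(1-\|f^{(r)}\|^2)$.
\end{assumption}

\begin{assumption}[Unbiased Historical Estimates]\label{as:hist}
For $r\in\cR$, we have $\E g_r=f^{(r)}_{l_r}$ and
$\E\widehat V_{pub,r}=V_{pub,r}$, where $V_{pub,r}$ is the variance of $g_r$.
\end{assumption}

The bound involves the variances
\begin{gather*}
P=\sum_{r\in\cA}v_r(n_{pp,r}),\qquad V_{hist}=\sum_{r\in\cR}V_{pub,r},\\
S=\sum_rv_r(z_r),\qquad W=\sum_r\pi_r^2v_r(z_r),
\end{gather*}
and the bias parameters
\begin{gather*}
\Xi=\sup_t\max_{r,s}\|f_t^{(r)}-f_t^{(s)}\|,\quad
\Gamma^2=\sum_{r\in\cR}\|f^{(r)}_{l_r}-f^{(r)}_t\|^2,\\
\beta=\Xi+\sqrt{\Gamma^2+V_{hist}} .
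\end{gather*}
In the notation of~\cite{du}, $P=\sum_{r\in\cA}V^{\mathrm{Pre}}_{pub,r,t}$ and
$S=S_{dis}$. The remainder term is
\[
D=3S+\sum_rQ_r+3R_{grp}\sqrt{dW}+\Big(\sum_r\pi_r^4Q_r^2\Big)^{1/2},
\]
where $R_r=(\alpha_r+d-1)/\alpha_r$, $R_{grp}=\sum_r\pi_rR_r$, and
\[
Q_r=\frac{\theta_r(z_r)}{1-\theta_r(z_r)}\,R_r\sqrt{d(1+v_r(z_r))}.
\]
Theorem~V.3 of~\cite{du} states that, in Pre mode,
\begin{equation}\label{eq:target}
\err_t\le P+\beta^2+2\sqrt2\,\beta\sqrt S+V_{hist}+D .
\end{equation}

That theorem also bounds the time-averaged error of PLPD$^+$ under
\emph{uniform publication}, with $s_r$ publications per period and rounding
ignored. As used in~\cite{du}, this means that every slot is eligible and that
each size $n_{pp,r}=N_r/2^j$, $j\in[s_r]$, occurs in a fraction $1/s_r$ of the
slots. The conclusion is
\begin{equation}\label{eq:average}
\overline{\err}\le\sum_r\overline V_{pub,r}+\Xi^2+2\sqrt2\,\Xi\sqrt S+D,
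\end{equation}
where
\[
\overline V_{pub,r}=\frac{2(2^{s_r}-1)}{s_r}
\Big(\frac1{N_r-1}+\frac{\kappa_r}{N_r}\Big)-\frac1{N_r-1}.
\]

\section{Guarantees for the Enhanced Approaches}
We first record the facts needed about a single sample, and then analyze the
two mechanisms together.

\subsection{Frequency Oracle and Reporting Error}
\begin{lemma}\label{lem:grr}
Under Assumption~\ref{as:sample} and given the past, an estimate $\widehat f$
from $z$ users of group $r$ has mean $f^{(r)}$ and variance $V\le v_r(z)$. If
$z\ge2$, then $\E\widehat V=V$, and $\widehat V\ge0$ for every outcome.
\end{lemma}
\begin{proof}
Write $\theta=\theta_r(z)$, so that $0\le\theta\le1/z$. The decoded report of
a user with value $x$ has mean $\mathbf e_x$. Its squared norm is the constant
\[
\frac{(\alpha_r+d-1)^2+d-1}{\alpha_r^2}=1+\kappa_r ,
\]
so its variance is $\kappa_r$. Users randomize independently. Hence
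$\widehat f$ is unbiased, and the law of total variance gives
\[
V=\theta(1-\|f^{(r)}\|^2)+\kappa_r/z\le v_r(z).
\]
Since $\E\|\widehat f\|^2=\|f^{(r)}\|^2+V$, the numerator in
Eq.~\eqref{eq:vhat} has mean $(1-\theta)V$. Since $\widehat f$ is an average
of decoded reports, $\|\widehat f\|^2\le1+\kappa_r$, so that numerator is at
least $\kappa_r(1/z-\theta)\ge0$.
\end{proof}

\subsection{Analysis}
\noindent\textbf{Privacy Analysis.}
The privacy guarantee needs neither assumption.

\begin{theorem}\label{thm:privacy}
In either fusion mode, both mechanisms are
$(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP and never run out of available
users.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\noindent\textbf{Utility Analysis.}
Let
\[
G=P+V_{hist}+\big(\beta+\sqrt{2S}\big)^2 .
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sample} and~\ref{as:hist}, PLPD$^+$ and PLPA$^+$ in
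Pre mode satisfy, at every eligible slot,
\begin{equation}\label{eq:main}
\sqrt{\err_t}\le\sqrt{G+W}+\sqrt W .
\end{equation}
Consequently Eq.~\eqref{eq:target} holds, and PLPD$^+$ satisfies
Eq.~\eqref{eq:average} under uniform publication.
\end{theorem}

\begin{proof}
For probability vectors $\gamma,\pi$ and any points $x_r,x'_s$,
\begin{equation}\label{eq:convex}
\Big\|\sum_r\gamma_rx_r-\sum_s\pi_sx'_s\Big\|\le\max_{r,s}\|x_r-x'_s\|,
\end{equation}
because the vector on the left is $\sum_{r,s}\gamma_r\pi_s(x_r-x'_s)$. Define
$a,b\ge0$ and $Z,T$ by
\begin{gather*}
a^2=\sum_{r\in\cR}\|g_r-f^{(r)}\|^2,\qquad b^2=\sum_r\|h_r-f^{(r)}\|^2,\\
Z=\Xi+a+\sqrt2\,b,\qquad
T=Z^2+P+\sum_{r\in\cR}\widehat V_{pub,r}+\widehat W .
\end{gather*}
Assumption~\ref{as:hist} gives $\E a^2=\Gamma^2+V_{hist}$.
Lemma~\ref{lem:grr} gives $\E b^2\le S$ and, since the groups are independent,
$\E\|h-f\|^2=\E\widehat W\le W$. By Minkowski's inequality,
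$\sqrt{\E Z^2}\le\beta+\sqrt{2S}$. Thus $\E T\le G+W$.

Let $\cF$ consist of everything up to the end of the dissimilarity round. It
determines $\gamma$, $h$, $T$, and the outcome of the test. Recall that every
variance estimate is nonnegative.

\emph{Case~1 (reuse).} For $r\in\cR$ and any $s$, we have
$\|g_r-h_s\|\le a+\Xi+b$. For $r\in\cA$, the distance
$\|g_r-h_s\|=\|h_r-h_s\|$ is zero if $s=r$, and otherwise is at most
\[
\|h_r-f^{(r)}\|+\Xi+\|h_s-f^{(s)}\|\le\Xi+\sqrt2\,b .
\]
So $\|g-h\|\le Z$ by Eq.~\eqref{eq:convex}. The test~\eqref{eq:test} has
failed, and $C,Y\ge0$ and $\gamma_r\le1$. Therefore $\|p-h\|^2\le T$, and
\[
\|\widehat f_t-f\|=\|p-f\|\le\sqrt T+\|h-f\| .
\]

\emph{Case~2 (publication).} Given $\cF$, the vector $\sum_r\gamma_ry_r$ has
mean $m=\sum_{r\in\cA}\gamma_rf^{(r)}+\sum_{r\in\cR}\gamma_rg_r$ and variance
at most $P$. By Eq.~\eqref{eq:convex}, $\|m-f\|\le\Xi+a\le Z$. Projection onto
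the simplex cannot increase the distance to $f$, so
\[
\E\big[\|\widehat f_t-f\|^2\mid\cF\big]\le Z^2+P\le T .
\]

In both cases,
$\E[\|\widehat f_t-f\|^2\mid\cF]^{1/2}\le\sqrt T+\|h-f\|$. Taking $L^2$ norms
proves Eq.~\eqref{eq:main}.

\emph{The stated constants.} Eq.~\eqref{eq:main} implies
$|\sqrt{\err_t}-\sqrt W|\le\sqrt{G+W}$. Also $\err_t\le2$, because every
release is a probability vector or zero. Squaring gives
\begin{equation}\label{eq:additive}
\err_t\le G+2\sqrt{W\,\err_t}\le G+2\sqrt{2W}.
\end{equation}
Since $R_{grp}\ge1$ and $d\ge2$, we have $2S+2\sqrt{2W}\le D$. Expanding the
square in $G$ now gives Eq.~\eqref{eq:target}.

For PLPD$^+$, the set $\cR$ is empty, so $V_{hist}=0$ and $\beta=\Xi$. Only
the term $P$ of the bound depends on $t$. Averaging
\[
v_r(N_r/2^j)=\frac{2^j-1}{N_r-1}+\frac{2^j\kappa_r}{N_r}
\]
over $j\in[s_r]$ gives $\overline V_{pub,r}$, which proves
Eq.~\eqref{eq:average}.
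\end{proof}

This completes the proof of \cite[Theorem~V.3]{du}. Only Case~2 changes in
Post mode.

\begin{theorem}\label{thm:post}
Under the same assumptions, Eq.~\eqref{eq:main} holds in Post mode with $G$
replaced by $G+2\Xi\sqrt P$.
\end{theorem}
\begin{proof}
Whatever the new weights are, Eq.~\eqref{eq:convex} bounds the distance from a
new publication to $f$ by
$\Xi+(a^2+\sum_{r\in\cA}\|y_r-f^{(r)}\|^2)^{1/2}$. Given $\cF$, the second
moment of this quantity is at most
\[
\big(\Xi+\sqrt{a^2+P}\big)^2\le(\Xi+a)^2+P+2\Xi\sqrt P .
\]
Add $2\Xi\sqrt P$ to $T$ and conclude as before.
\end{proof}

\textit{Remark 1 (rate).} Eq.~\eqref{eq:main} gives $\err_t\le2G+4W$. When
$\Xi=\Gamma=0$, this is at most an absolute constant times $P+V_{hist}+S$,
whereas $D$ contains a multiple of $\sqrt W$. In Example~\ref{ex:one},
$P=S=W=v$ and $G=3v$, so Eq.~\eqref{eq:main} reads $\err_t\le9v$.

\textit{Remark 2 (stored variances).} The condition
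$\E\widehat V_{pub,r}=V_{pub,r}$ is used in Step~4 of the proof in~\cite{du},
but Eq.~\eqref{eq:target} holds without it. Write $v=v_r(z_r)$ and
$\theta=\theta_r(z_r)$. A stored sample has at least $z_r$ users, both $v_r$
and $\theta_r$ are decreasing, and $v\le1+\kappa_r\le dR_r^2$. Hence
Eq.~\eqref{eq:vhat} gives $\widehat V_{pub,r}\le v/(1-\theta)\le v+Q_r$. We
may therefore replace the summand $V_{hist}$ of $G$ by $S+\sum_rQ_r$, and
Eq.~\eqref{eq:additive} still implies Eq.~\eqref{eq:target}.

\textit{Remark 3 (scope).} The assumptions are idealizations inherited
from~\cite{du}. In an actual run, the available users need not have their
group's histogram, and conditioning on the schedule may bias a stored
estimate. We do not derive the assumptions from the recycling process.

\section{Conclusion}
The error bound for PLPD$^+$ and PLPA$^+$ follows from the first two moments
of GRR, the sign of its variance estimate, convexity, and the triangle
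inequality. The accuracy of the publication test never has to be estimated.
This route also sharpens the bound and covers both fusion modes.

\section{AI-Generated Content Acknowledgment}
The text and proofs of this paper were produced by an AI system.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:privacy}}
\begin{proof}
\emph{Privacy.} We use the composition argument of~\cite{kellaris,ren}, which
is also sketched in~\cite{du}. Fix a transcript of all selections and reports
up to some slot. Its probability is a product of server factors, which depend
only on the preceding transcript, and one GRR factor for each report. Change
the stream of one user of group $r$ within $w_r$ consecutive slots. Only the
factors for her reports in those slots change, each by a ratio of at most
$e^{\epsilon'_r}$. Her reports are at least $\tau_r$ slots apart, so there are
at most $\lceil w_r/\tau_r\rceil$ such factors. The total ratio is thus at
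most $e^{\epsilon_r}$. Summing over transcripts proves the claim for her
outputs, and also for the releases in either mode.

\emph{Availability.} In any $\tau_r$ consecutive slots, the dissimilarity
rounds request $\tau_rz_r\le N_r$ users of group $r$. Since $2N_r\le n_r$, it
suffices to show that the publications request at most $N_r$. For PLPD$^+$,
this is immediate from the schedule.

For PLPA$^+$, let the publications in these slots occur at $t_1<\dots<t_c$ and
use $k_1z_r,\dots,k_cz_r$ users. The schedule gives $1\le k_j\le\tau_r$ and
$k_j+k_{j+1}\le t_{j+1}-t_j+1$. The first inequality settles the case
$c\le1$. For $c\ge2$, add $k_1+k_2\le t_2-t_1+1$ to the inequalities
$k_{j+1}\le t_{j+1}-t_j$ for $2\le j<c$. The result is
$\sum_jk_j\le t_c-t_1+1\le\tau_r$, as required.
\end{proof}

\end{document}
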